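# Multiclass Bijective-Contrastive Estimation Learns a Tempered Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bijective-contrastive estimation (BCE) trains an energy-based model to tell a data point from its images under random bijections. With one image per data point, it recovers the data density. In this work, we ask what the multiclass loss, which uses $n\ge2$ images, learns. We prove that it is consistent only when the images are independent of the data point, in which case it is ranking noise-contrastive estimation. For additive Gaussian noise, we show that minimizing over all measurable energies asymptotically multiplies the true energy differences by an inverse temperature $\beta<1$. For small noise in fixed dimension, $\beta=(n+1)/(2n)$. In high dimension, $\beta$ depends on the data through a single number, and the learned density is asymptotically singular to the data density. There, $\beta$ tends to $1$ exactly when the classifier's accuracy tends to $1$, and to $1/2$ exactly when the accuracy tends to $0$, with a sharp transition in $n$.

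## 1. Introduction

Contrastive losses allow an energy-based model (EBM) to be trained without computing its partition function. Noise-contrastive estimation (NCE, Gutmann and Hyvärinen (2010)) requires an explicit noise density. Bijective-contrastive estimation (BCE, Lim et al. (2020)) avoids this by applying random bijections to the data. Lim et al. prove that their binary loss identifies the data density. They also propose a multiclass loss, a softmax over a data point and $n$ independently transformed copies of it, and report that it trains more stably. They do not analyze its minimizer.

For NCE with a softmax, additional negatives leave the population minimizer unchanged (Ma and Collins, 2018), so one might expect the same here. We show that this fails for every distribution of bijections except those that turn BCE back into NCE.

We then determine what is learned under Gaussian noise. Although the loss is minimized over all functions, the error takes the form of a change of temperature, which we compute. In high dimension the reason is geometric. A data point and two suitably correlated perturbations of it form an equilateral triangle, and energy differences sum to zero around it. This forces the mean increment of any energy with bounded loss to be linear in the increment of the true energy.

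## 2. Multiclass Bijective-Contrastive Estimation

### 2.1. Locating the Data Point among Its Images

Let $y_0\sim p$ and $y_i=y_0+\epsilon_i$ for $1\le i\le n$, where the $\epsilon_i$ are independent with a symmetric density $k$. If the points are shuffled, the posterior probability that $y_j$ is the data point is proportional to
$$p(y_j)\prod_{i\ne j}k(y_i-y_j).$$
For $n=1$ the factors involving $k$ cancel. For $n\ge2$ they do not, because the data point tends to lie in the middle of the others. The multiclass BCE classifier scores $y_j$ by its energy alone, so it cannot use this information. The next subsection shows that this misspecification changes the minimizer.

### 2.2. Consistency

Throughout, $p$ is a strictly positive density on $\mathbb R^d$ and $f_p=-\log p$. An *energy* is any measurable $f:\mathbb R^d\to\mathbb R$. A *bijection* is a Borel bijection $t$ of $\mathbb R^d$ with a Jacobian $0<J_t<\infty$, meaning that $\int\varphi(t(x))J_t(x)\,dx=\int\varphi(y)\,dy$ for all $\varphi\ge0$.

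We draw $t$ at random, with $t$, $t^{-1}$ and $J_t$ jointly measurable. Like Lim et al., we assume *inverse-symmetry*: $t^{-1}$ has the same law as $t$. With $x\sim p$ and independent copies $t_1,\dots,t_n$ of $t$, their multiclass loss (their Equation (7)) is
$$\mathcal L_n(f)=\mathbb E\log\Big(1+\sum_{i=1}^n e^{f(x)-f(t_i(x))}J_{t_i}(x)\Big).\tag{1}$$
By Jensen's inequality, $\mathcal L_n(f_p)\le\log(n+1)$. We call the loss *consistent* if, for every $p$, its minimizers are exactly the energies that equal $f_p$ plus a constant almost everywhere.

**Theorem 1 (Characterization of consistency)** *Let $n\ge2$. The loss (1) is consistent if and only if there is a positive probability density $q$ such that, for almost every $x$,*
$$t(x)\sim q\qquad\text{and}\qquad J_t(x)=\frac{q(x)}{q(t(x))}\ \text{ almost surely}.$$
*In that case, (1) is the ranking NCE loss with noise density $q$.*

**Corollary 2 (Additive multiclass BCE)** *Let $n\ge2$ and $t(x)=x+\epsilon$, where $\epsilon$ is symmetric and not almost surely zero. Then there is a positive density $p$ for which $f_p$ does not minimize (1).*

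All proofs are in Appendix A. Bijections satisfying the condition of Theorem 1 exist: take uniform translations of the torus, transported to $\mathbb R^d$ by the coordinatewise Gaussian quantile function. Their images, however, retain no information about the data point.

### 2.3. Variants of the objective

Lim et al. present (1) as a simplification of an $(n+1)$-class cross-entropy. That cross-entropy is minimized by $f_p$, so by Corollary 2 the two losses differ. In the cross-entropy, an observation from class $j$ produces the points $t_i^{-1}(t_j(x))$, which share the factor $t_j$. Inverse-symmetry does not remove this dependence. Their binary theorem and their 2D experiments are unaffected.

Keeping the shared factor repairs the loss with no additional energy evaluations. Draw one more bijection $t_0$, put $c=t_0^{-1}(x)$, and minimize
$$-\mathbb E\log\frac{e^{-f(x)}J_{t_0}(c)}{\sum_{i=0}^n e^{-f(t_i(c))}J_{t_i}(c)}.\tag{2}$$
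Given the bijections, $c$ has density $p(t_0(c))J_{t_0}(c)$, and the bijections are exchangeable. So (2) is a correctly specified cross-entropy, and $f_p$ minimizes it. Such a hidden center is a known device in MCMC (Tjelmeland, 2004).

For Gaussian noise, both losses belong to the family
$$\mathcal L(f)=\mathbb E\log\Big(1+\frac1w\sum_{i=1}^n e^{f(x)-f(x+\sigma z_i)}\Big).\tag{3}$$
Here $w>0$, and the $z_i\sim N(0,I)$ are jointly Gaussian and independent of $x$, with $\operatorname{Cov}(z_i,z_j)=\rho I$ for $i\neq j$ and $0\le\rho<1$. Multiclass BCE is the case $(\rho,w)=(0,1)$. The case $\rho=1/2$ is, up to a constant, the $w$-stabilized energy discrepancy of Schröder et al. (2023). When also $w=1$, it is an instance of (2).

### 2.4. Relation to other contrastive estimators

Ranking NCE is consistent (Ma and Collins, 2018). Singh et al. (2023) show that omitting its noise correction yields the ratio $p/q$. In both works the negatives are independent of the positive given the context, and the minimizer follows from Bayes' rule. That argument is unavailable for (1).

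Conditional NCE (Ceylan and Gutmann, 2018) perturbs the data and tends to score matching as the noise vanishes. It treats several negatives by averaging binary losses (see also Olmin et al. (2024)), so it corresponds to $n=1$. On finite spaces, Dawid et al. (2012) describe proper local scoring rules through the cliques of a graph. Theorem 1 is a related restriction for random neighborhoods in $\mathbb R^d$, with arbitrary kernels and Jacobians.

The endpoint $\beta=1/2$ has precedents. At $n=\infty$, additive BCE formally becomes the variational problem of Donsker and Varadhan (1975), whose optimizer for reversible diffusions is the square root of a density. The same square root underlies locally balanced proposals (Zanella, 2020; Gagnon et al., 2023). To our knowledge, the minimizer for finite $n\ge2$, its high-dimensional limit, and the transition below have not been determined before.

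## 3. Small noise in fixed dimension

**Theorem 3 (Small-noise temperature)** *Fix $d$ and $n$. Let $p$ be continuously differentiable with finite Fisher information, and let $t(x)=x+\sigma z$ with $z\sim N(0,I)$. If $\mathcal L_n(f_\sigma)\le\inf_f\mathcal L_n(f)+o(\sigma^2)$ as $\sigma\to0$, then there are constants $c_\sigma$ such that*
$$f_\sigma-c_\sigma\ \longrightarrow\ \frac{n+1}{2n}\,f_p\qquad\text{in }L^1_{\rm loc}(\mathbb R^d).$$

Thus the bias persists as the noise vanishes. With two images the model learns $p^{3/4}$. For Gaussian data, the limiting energy is that of a Gaussian whose covariance is too large by the factor $2n/(n+1)$.

## 4. The temperature learned from high-dimensional data

We now let $p=p_d$ and $\sigma=\sigma_d$ vary as $d\to\infty$, so that a perturbation changes the true energy by an amount of order one. This is the scaling of Roberts et al. (1997) for random walk Metropolis.

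**Assumption A** *There are $s\in(0,\infty)$ and measurable unit vector fields $e=e_d$ such that, for independent $x\sim p$ and $z\sim N(0,I)$, and for $c\in\{3/4,1\}$,*
$$\log p(x+\sqrt c\,\sigma z)-\log p(x)=\sqrt{cs}\;e(x)\cdot z-cs/2+o_P(1).$$

**Lemma 4 (A sufficient condition)** *Assumption A holds if $\log p$ is $C^2$ with $\|\nabla^2\log p\|_{\rm op}\le\Lambda_d$, if $\sigma^2\Lambda_d\sqrt d\to0$, and if $\sigma^2|\nabla\log p(x)|^2\to s$ in probability.*

The lemma covers products of a fixed smooth density whose logarithm has bounded second derivative, with $\sigma^2$ proportional to $1/d$. With $\sigma^2=s/d$, it also covers the convolution of $N(0,I)$ with any distribution on a ball of radius $R=o(d^{1/4})$, since one can then take $\Lambda_d=1+R^2$. These densities can have many well-separated modes.

Let $\delta_1,\dots,\delta_n$ be jointly Gaussian with means $-s/2$, variances $s$ and correlations $\rho$. Define
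$$\Phi(\beta)=\mathbb E\log\Big(1+\frac1w\sum_{i=1}^n e^{\beta\delta_i}\Big).$$
This function is strictly convex, tends to infinity at $\pm\infty$, and has $\Phi'(0)<0$. It therefore has a unique minimizer $\beta^*>0$.

**Theorem 5 (Universal temperature)** *Fix $n,\rho,w$ and suppose that Assumption A holds. Let $f_d$ be any energies whose loss (3) satisfies $\mathcal L(f_d)\le\mathcal L(\beta^*f_p)+o(1)$. Then $\mathcal L(f_d)\to\Phi(\beta^*)$ and*
$$f_d(x+\sigma z)-f_d(x)=\beta^*\big(f_p(x+\sigma z)-f_p(x)\big)+o_P(1).$$
*If $\beta^*\ne1$ and $e^{-f_d}$ is integrable, the total variation distance between $p$ and the density proportional to $e^{-f_d}$ tends to $1$.*

The hypothesis holds for approximate minimizers over all energies, and over any model class that contains $\beta^*f_p$. Enlarging the model therefore cannot remove the error.

For multiclass BCE, write $\beta_n(s)$ for $\beta^*$. By Theorem 5, the probability that the trained classifier ranks the data point first tends to
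$$\operatorname{acc}_n(s)=\mathbb P(\delta_1<0)^n.$$

**Theorem 6 (Temperature and accuracy)** *Let $n\ge2$.*

*(a) We have $1/2<\beta_n(s)<1$, and $\beta_n(s)\to(n+1)/(2n)$ as $s\to0$.*

*(b) Along any sequence of pairs $(n,s)$,*
$$\beta_n(s)\to1\iff\operatorname{acc}_n(s)\to1,\qquad\beta_n(s)\to\tfrac12\iff\operatorname{acc}_n(s)\to0.$$

*(c) If $s\to\infty$ and $\operatorname{acc}_n(s)\to e^{-\lambda}$ with $0<\lambda<\infty$, then $\beta_n(s)$ tends to the unique minimizer over $\beta>1/2$ of*
$$\Phi_\lambda(\beta)=\int_0^\infty\Big(1-\exp\big[-\lambda\,\Gamma(1-\tfrac1{2\beta})\,\tau^{1/(2\beta)}\big]\Big)e^{-\tau}\frac{d\tau}\tau .$$
*This minimizer lies in $(1/2,1)$.*

Since $\mathbb P(\delta_1>0)=e^{-s/8+o(s)}$, part (b) gives a sharp transition. For $n=\lceil e^{\gamma s}\rceil$ and $s\to\infty$, the inverse temperature tends to $1$ if $0<\gamma<1/8$, and to $1/2$ if $\gamma>1/8$. The function $\Phi$ is the mean log-partition function of a random energy model (Derrida, 1981) with one extra state for the data point. Part (c) uses the familiar Poisson limit of that model.

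Part (b) also gives a tradeoff. The temperature is nearly correct only when classification is nearly perfect, and this is the regime in which Lim et al. expect gradients to vanish.

**Corollary 7 (Energy discrepancy)** *Let $\rho=1/2$. Then $\beta^*<1$ if $w>1$, $\beta^*=1$ if $w=1$, and $\beta^*>1$ if $w<1$.*

Schröder et al. (2023) justify their stabilized loss as the number of negatives tends to infinity, and observe experimentally that increasing $w$ flattens the energy. Under Assumption A and with a fixed number of negatives, $w=1$ is the only weight that gives the correct temperature.

## 5. Conclusion

In this paper, we show that multiclass BCE is consistent only when it coincides with ranking NCE. With Gaussian noise it learns a tempered energy, whose temperature we compute in two limits.

The results concern population losses, and Theorem 6 varies $n$ and $s$ after the limit $d\to\infty$. Theorem 5 determines energy differences at the scale of the noise, but not the relative weights of distant modes. Identifying the minimizer for other families of bijections remains open.

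## Appendix A. Proofs

### Proof of Theorem 1

Let $K(x,\cdot)$ be the law of $t(x)$, and write $y_i=t_i(x)$ and $J_i=J_{t_i}(x)$. A change of variables and inverse-symmetry give, for $F\ge0$,
$$\int\mathbb E[F(x,t(x))J_t(x)]\,dx=\iint F(x,y)\,K(y,dx)\,dy.\tag{4}$$
Since $|t(A)|=\int_AJ_t$, both $t$ and $t^{-1}$ preserve null sets, and $J_t=1$ almost everywhere on the fixed points of $t$. Steps 1 and 2 assume only that $f_p$ is a minimizer for every $p$.

**Step 1 (First-order condition).** Let $u$ be positive and integrable, let $p\propto u$, and let $Z$ be a Borel set. The integrand of $\mathcal L_n(f_p-\varepsilon1_Z)$ is 1-Lipschitz in $\varepsilon$. Differentiating at $\varepsilon=0$ gives
$$\int_Z u(x)\,\mathbb E\frac{\sum_i(u1_{Z^c})(y_i)J_i}{u(x)+\sum_ju(y_j)J_j}\,dx=n\int_{Z^c}u(x)\,\mathbb E\frac{(u1_Z)(y_1)J_1}{u(x)+\sum_ju(y_j)J_j}\,dx.$$
Take an integrable $v\ge0$, set $Z=\{v=0\}$, and put $u=v+\eta g1_Z$ with $g$ positive and integrable. Define $c_v=0$ on $Z$, and elsewhere
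$$c_v(x)=\mathbb E\frac{v(x)}{v(x)+\sum_{j=2}^nv(y_j)J_j}.$$
Divide by $\eta$ and let $\eta\downarrow0$. By monotone convergence, the left side tends to $\int_Zg(x)(1-K(x,Z)^n)\,dx$, and the right side tends to $n\int c_v(x)\,\mathbb E[(g1_Z)(y_1)J_1]\,dx$. Apply (4) to the latter. Since $g$ is arbitrary,
$$1-K(y,Z)^n=n\int c_v(x)\,K(y,dx)\qquad\text{for almost every }y\in Z.\tag{5}$$

**Step 2 (A point and its image have the same kernel).** Let $B$ range over finite, possibly empty, unions of half-open dyadic cubes. Let $C$ range over dyadic cubes disjoint from $B$. Almost every $y$ has the following two properties, and we fix such a $y$.

- Equation (5) holds for $v=1_B$ and for $v=M1_B+1_C$, $M\in\mathbb N$, whenever $y\notin B\cup C$.
- For $K(y,\cdot)$-almost every $x$, almost surely $t(x)=x$ implies $J_t(x)=1$.

Put $\Psi(a,h)=\int_0^1(a-hr)^{n-1}dr$, so that $a^n-(a-h)^n=nh\Psi(a,h)$. Subtracting the two instances of (5) and letting $M\to\infty$ yields
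$$K(y,C)\,\Psi\big(K(y,B^c),K(y,C)\big)=\int_C\mathbb E\frac{1\{y_2,\dots,y_n\notin B\}}{1+\sum_{j\ge2}1_C(y_j)J_j}\,K(y,dx).$$
Sum this over the generation-$k$ subcubes $C$ of a dyadic cube $C'$ disjoint from $B\cup\{y\}$, and let $k\to\infty$. The cube containing $x$ decreases to $\{x\}$. Hence the denominator tends to $1+N$, where $N=\#\{j\ge2:y_j=x\}$. Using $(1+N)^{-1}=\int_0^1(1-r)^Ndr$ and bounded convergence, we get
$$\int_{C'}\Psi\big(K(y,B^c),K(y,\{x\})\big)K(y,dx)=\int_{C'}\Psi\big(K(x,B^c),K(x,\{x\})\big)K(y,dx).$$
So, for $K(y,\cdot)$-almost every $x\ne y$, the integrands agree for all $B$ that avoid $x$ and $y$.

Because $n\ge2$, the function $\Psi$ is strictly decreasing in $h$ and strictly increasing in $a$ on $0\le h\le a\le1$. Taking $B=\emptyset$ gives $K(y,\{x\})=K(x,\{x\})$. General $B$ then gives $K(y,B)=K(x,B)$. The two probability measures thus agree on $\{x\}$ and off $\{x,y\}$, so they are equal. We have shown that
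$$K(t(y),\cdot)=K(y,\cdot)\quad\text{almost surely, for almost every }y.\tag{6}$$

**Step 3 (Identifying $q$ and the Jacobian).** Assume consistency. By (6), adding $K(\cdot,C)$ to an energy does not change its loss. So $K(\cdot,C)$ is almost everywhere constant for each dyadic cube $C$. Hence $K(x,\cdot)=Q$ for a fixed probability measure $Q$ and almost every $x$. As $t$ and $t^{-1}$ preserve null sets, $Q$ has a positive density $q$.

Let $x\sim q$ and $r_j=q(y_j)J_j/q(x)$. By (4), $\mathbb E[F(x,y_j)r_j]=\iint F\,dQ\,dQ=\mathbb EF(x,y_j)$, so $\mathbb E[r_j\mid x,y_j]=1$. For a ball $B$, Equation (5) with $v=q1_B$ reads
$$1-(1-Q(B))^n=n\,\mathbb E\frac{1_B(x)}{1+\sum_{j\ge2}1_B(y_j)r_j}.$$
The same equality holds when each $r_j$ is replaced by $1$, since the right side is then $nQ(B)\Psi(1,Q(B))$. So Jensen's inequality, applied conditionally on $(x,y_2,\dots,y_n)$, is an equality. The sum in the denominator therefore has conditional variance zero when $x\in B$. Its terms are conditionally independent, so $r_2=1$ almost surely on $\{x,y_2\in B\}$. Letting $B\uparrow\mathbb R^d$ proves necessity.

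**Step 4 (Sufficiency).** This is the argument of Ma and Collins (2018). Under the stated condition, (1) is the cross-entropy for locating $x$ in the shuffled tuple $(x,y_1,\dots,y_n)$. The true posterior is proportional to $p/q$, and the model posterior to $e^{-f}/q$. They agree for almost every tuple exactly when $f-f_p$ is almost everywhere constant. ■

### Proof of Corollary 2

Otherwise (6) holds, and the law of $\epsilon$ is invariant under a nonzero translation. No probability measure on $\mathbb R^d$ has this property. ■

### Notation for Gaussian noise

Write $y_i=x+\sigma z_i$ and
$$G_i=f(x)-f(y_i),\qquad\Delta_i=\log\frac{p(y_i)}{p(x)},\qquad\ell(a)=\log\Big(1+\frac1w\sum_ie^{a_i}\Big).$$
Then $\mathcal L(f)=\mathbb E\ell(G)$, and $\ell$ is nonnegative and strictly convex on $\mathbb R^n$. Let $\pi_i(a)=\partial_i\ell(a)$ and $\pi_0=1-\sum_i\pi_i$. Unmarked sums run over $1,\dots,n$.

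Symmetry of the Gaussian kernel gives, at every noise level,
$$\mathbb EF(x,y_i)=\mathbb E[e^{\Delta_i}F(y_i,x)].\tag{7}$$
In particular $\mathbb E[e^{\Delta_i}G_i^-]=\mathbb EG_i^+$. Since $G_i^+\le\ell(G)+|\log w|$,
$$\mathbb E\big[\min(1,e^{\Delta_i})|G_i|\big]\le2\mathcal L(f)+2|\log w|.\tag{8}$$

### Proof of Theorem 3

Here $(\rho,w)=(0,1)$. Let $\beta=(n+1)/(2n)$ and $\eta_i=z_i\cdot\nabla\log p(x)$. Constants $C$ depend only on $n$.

**Step 1 (Rewriting the loss).** Let $\kappa=1+1/(2n)$ and $a(u)=\min(e^{u/2},\kappa,\kappa e^u)$. Define a probability vector $\alpha$ by
$$\alpha_i=\frac{a(\Delta_i)}{n+1}\ge\frac{\min(1,e^{\Delta_i})}{n+1},\qquad\alpha_0=1-\sum_i\alpha_i\ge\frac1{2(n+1)}.$$
Since $a(u)=e^ua(-u)$, Equations (7) and (8) give $\mathbb E[\alpha_iG_i]=0$ for every energy of finite loss. With $H$ denoting entropy, it follows that
$$\mathcal L(f)=\mathbb EH(\alpha)+\mathbb E\,k(G),\qquad k(G):=D_{KL}(\alpha\,\|\,\pi(G)).$$

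Put $R=\sum_i(e^{\Delta_i/2}-1)^2$. Because $\sqrt p\in H^1$, we have $(e^{\Delta_i/2}-1)/\sigma\to\eta_i/2$ in $L^2$. So $R/\sigma^2$ is uniformly integrable as $\sigma\to0$. As a function of $\Delta$, the quantity $k(\beta\Delta)$ is smooth near $0$, is $O(|\Delta|^2)$ there, and is everywhere at most $C(1+\sum_i\Delta_i^+)$. Hence $k(\beta\Delta)\le CR$.

We also have $\sigma^{-1}\log(\alpha_i/\alpha_0)\to\theta_i:=\frac12(\eta_i+\sum_j\eta_j)$. Whenever $G/\sigma$ is tight, a Taylor expansion gives
$$\frac{k(G)}{\sigma^2}=\mathcal Q\Big(\frac G\sigma-\theta\Big)+o_P(1),\qquad\mathcal Q(v)=\frac1{2(n+1)}\Big(\sum_iv_i^2-\frac{(\sum_iv_i)^2}{n+1}\Big).$$
The form $\mathcal Q$ is positive definite. Comparing $f=f_\sigma$ with the energy $\beta f_p$, we obtain
$$\limsup_{\sigma\to0}\sigma^{-2}\,\mathbb E\,k(G)\le\mathbb E\mathcal Q(\beta\eta-\theta).\tag{9}$$

**Step 2 (Convergence of increments).** For any $G$, writing $k=k(G)$,
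$$\min(1,e^{\Delta_i})|G_i|\le C\big(\sqrt{k+R}+k+R\big).\tag{10}$$
Indeed, if $k+R$ is below a small constant, Pinsker's inequality puts $\pi(G)$ within $C\sqrt{k+R}$ of the uniform vector, and $G_i=\log(\pi_i/\pi_0)$. Otherwise we use
$$\alpha_0G_i^++\alpha_iG_i^-\le-\alpha_0\log\pi_0-\alpha_i\log\pi_i\le k+\log(n+1).$$

For both $f_\sigma$ and $\beta f_p$ we have $\mathbb E[k+R]=O(\sigma^2)$. After division by $\sigma$, the right side of (10) is the sum of a term bounded in $L^2$ and a term tending to $0$ in $L^1$. It is therefore uniformly integrable, and $G/\sigma$ is tight.

Take $f=f_\sigma$, and let $(\bar G,\eta)$ be a subsequential limit in law of $(G/\sigma,\eta)$. By (9) and Fatou's lemma, $\mathbb E\mathcal Q(\bar G-\theta)\le\mathbb E\mathcal Q(\beta\eta-\theta)$. In particular $\bar G\in L^2$. Our choice of $\beta$ gives
$$\partial_i\mathcal Q(\beta\eta-\theta)=-\frac1{2n(n+1)}\sum_{j\ne i}\eta_j.$$
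For $j\ne i$, replacing $z_j$ by $-z_j$ preserves $(G_i,\eta_i)$ and negates $\eta_j$. This symmetry passes to the limit, so $\mathbb E[(\bar G_i-\beta\eta_i)\eta_j]=0$. Consequently
$$\mathbb E\mathcal Q(\bar G-\theta)=\mathbb E\mathcal Q(\beta\eta-\theta)+\mathbb E\mathcal Q(\bar G-\beta\eta),$$
which forces $\bar G=\beta\eta$. With $h=f_\sigma-\beta f_p$, uniform integrability now gives
$$\mathbb E\big[\min(1,e^{\Delta_1})\,|h(x)-h(y_1)|\big]=o(\sigma).\tag{11}$$

**Step 3 (Convergence of energies).** We use an elementary nonlocal Poincaré inequality (cf. Ponce (2004)). On a ball $B$ the density $p$ is bounded below, so (11) implies
$$\iint_{B^2,\ |u-v|\le\sigma}|h(u)-h(v)|\,du\,dv=o(\sigma^{d+1}).$$
Divide the segment between $x,y\in B$ into $N=\lceil\operatorname{diam}(B)/\sigma\rceil$ equal pieces. The linear map from $(x,y)$ to the endpoints of a given piece has determinant $N^{-d}$. By the triangle inequality,
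$$\iint_{B^2}|h(x)-h(y)|\,dx\,dy\le N^{d+1}o(\sigma^{d+1})=o(1).$$
Taking $c_\sigma$ to be the mean of $h$ over the unit ball completes the proof. ■

### Proof of Lemma 4

By rescaling $\sigma$ and $s$, it suffices to treat $c=1$. Let $\Lambda=\Lambda_d$, $b=\nabla\log p$, and $e=b/|b|$, chosen arbitrarily where $b=0$. Put
$$r=\log p(x+\sigma z)-\log p(x)-\sigma z\cdot b(x).$$
We must show that $r\to-s/2$ in probability.

Since $|\nabla_zr|\le\sigma^2\Lambda|z|$, the Gaussian Poincaré inequality gives $\operatorname{Var}(r\mid x)\le\sigma^4\Lambda^2d\to0$. By the heat equation,
$$\mathbb E[r\mid x]=\tfrac12\operatorname{div}V(x),\qquad V(x)=\sigma^2\int_0^1\mathbb E_z\,b(x+\sqrt u\,\sigma z)\,du.$$
We have $\|\nabla V\|_{\rm op}\le\sigma^2\Lambda$ and $|V-\sigma^2b|\le\sigma^3\Lambda\sqrt d$. In particular, $V\cdot b\to s$ in probability.

For a smooth compactly supported cutoff $0\le\chi\le1$, integration by parts gives
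$$\mathbb E[\chi^2|b|^2]\le\Lambda d+2\|\nabla\chi\|_\infty\,\mathbb E[\chi^2|b|^2]^{1/2}.$$
Letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$ shows that $\mathbb E|b|^2\le\Lambda d$. For compactly supported $C^1$ fields $W$, integration by parts also gives the standard identity
$$\mathbb E(\operatorname{div}W+W\cdot b)^2=\mathbb E\big[\operatorname{tr}\big((\nabla W)^2\big)-W^\top(\nabla^2\log p)W\big].$$
Apply it to $W=\chi V$ and use Fatou's lemma:
$$\mathbb E(\operatorname{div}V+V\cdot b)^2\le\sigma^4\Lambda^2d+\Lambda\,\mathbb E|V|^2\le\sigma^4\Lambda^2d\,(3+2\sigma^2\Lambda)\to0.$$
Thus $\operatorname{div}V\to-s$ in probability. ■

### Proof of Theorem 5

Take $f=f_d$, and realize $\delta_i=\sqrt s\,e(x)\cdot z_i-s/2$. The vector $\delta$ has the law used to define $\Phi$, is independent of $x$, and satisfies $\Delta=\delta+o_P(1)$. It suffices to prove the conclusions along a further subsequence of an arbitrary subsequence.

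**Step 1 (A limiting regression function).** We have $\ell(\beta^*\Delta)\le\ell(0)+\beta^*\sum_i\Delta_i^+$ and $\mathbb Ee^{\Delta_i}=1$. Uniform integrability gives $\mathcal L(\beta^*f_p)\to\Phi(\beta^*)$, so $\limsup\mathcal L(f_d)\le\Phi(\beta^*)$.

By (8), $G$ is tight. Pass to a subsequence along which $(G,\delta)$ converges in law to $(\bar G,\delta)$. Fatou's lemma gives $\mathbb E[\min(1,e^{\delta_1})|\bar G_1|]<\infty$. Hence
$$D(a)=\mathbb E[\bar G_1\mid\delta_1=a]$$
is defined almost everywhere and is locally integrable. Here and below, conditional expectations are means of regular conditional laws.

Equation (7) passes to the limit as $\mathbb EF(\bar G_1,\delta_1)=\mathbb E[e^{\delta_1}F(-\bar G_1,-\delta_1)]$ for $F\in C_c(\mathbb R^2)$. So the law of $\bar G_1$ given $\delta_1=a$ is that of $-\bar G_1$ given $\delta_1=-a$. Therefore $D$ is odd.

**Step 2 (A perturbed point does not reveal its energy increment).** For $c\in\{3/4,1\}$, let $m=x+\sqrt c\,\sigma z$ and $U=e(x)\cdot z$. We claim that, for bounded continuous $\varphi$,
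$$\sup_{|\psi|\le1}\big|\mathbb E[\psi(m)\varphi(U)]-\mathbb E\psi(x)\,\mathbb E\varphi(U)\big|\to0,\tag{12}$$
where $\psi$ ranges over measurable functions.

Put $\Delta'=\log(p(m)/p(x))$ and $\delta'=\sqrt{cs}\,U-cs/2$. For $\varphi\in C_c(\mathbb R)$, uniformly in $\psi$,
$$\mathbb E[\psi(m)\varphi(\Delta')]=\mathbb E[\psi(x)e^{\Delta'}\varphi(-\Delta')]=\mathbb E\psi(x)\,\mathbb E[e^{\delta'}\varphi(-\delta')]+o(1).$$
The first equality is (7). The second uses Assumption A and the independence of $\delta'$ and $x$. Since $\delta'\sim N(-cs/2,cs)$, we have $\mathbb E[e^{\delta'}\varphi(-\delta')]=\mathbb E\varphi(\delta')$. On the left we may replace $\Delta'$ by $\delta'$, which is a fixed invertible affine function of $U$. The law of $U$ does not depend on $d$, so truncation extends the result to bounded continuous $\varphi$.

**Step 3 (The regression function is linear).** Take $c=3/4$ and an independent $z'\sim N(0,I)$. Define
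$$z_\pm=\tfrac12(\sqrt3\,z\pm z'),\qquad y_\pm=x+\sigma z_\pm=m\pm\tfrac12\sigma z',\qquad W=e(x)\cdot z',$$
$$G_\pm=f(x)-f(y_\pm),\qquad\delta_\pm=\tfrac12\sqrt s\,(\sqrt3\,U\pm W)-s/2.$$
Each pair $(G_\pm,\delta_\pm)$ has the law of $(G_1,\delta_1)$. Along a further subsequence, $(G_+,G_-,U,W)$ converges in law to $(\bar G_+,\bar G_-,U,W)$.

The vector $z\mp\sqrt3z'$ is independent of $(x,z_\pm)$. Given $(x,z_\pm)$, the variable $U\mp\sqrt3W$ therefore has law $N(0,4)$. It is thus independent of $(G_\pm,\delta_\pm)$, and this independence persists in the limit. Hence $\bar G_\pm$ has a finite conditional first moment given $(U,W)$, and
$$\mathbb E[\bar G_\pm\mid U,W]=D(\delta_\pm).\tag{13}$$

On the other hand, consider
$$Y=\big(f(y_-)-f(y_+),\ \log p(y_+)-\log p(y_-)\big)=\big(G_+-G_-,\ \sqrt s\,W+o_P(1)\big).$$
This is a function of $(m,z')$. For bounded continuous $F$, apply (12) to $\psi(m)=\mathbb E_{z'}F(Y)$, once with a general $\varphi$ and once with $\varphi=1$. This gives $\operatorname{Cov}(F(Y),\varphi(U))\to0$. So $(\bar G_+-\bar G_-,W)$ is independent of $U$.

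By (13), $D(\delta_+)-D(\delta_-)$ is therefore a function of $W=(\delta_+-\delta_-)/\sqrt s$ alone. The pair $(\delta_+,\delta_-)$ has a positive density on $\mathbb R^2$, so $D(a)-D(b)$ is almost everywhere a function of $a-b$. Applying $\partial_a+\partial_b$ in the sense of distributions gives $D'(a)=D'(b)$, so $D'$ is constant. Since $D$ is odd, $D(a)=\beta a$ almost everywhere, for some $\beta\in\mathbb R$.

**Step 4 (Optimality).** The variables $e(x)\cdot(z_j-\rho z_i)$, $j\ne i$, are jointly independent of $(x,z_i)$. Together with $\delta_i$ they determine $\delta$. As in (13), it follows that $\mathbb E[\bar G_i\mid\delta]=D(\delta_i)=\beta\delta_i$. Fatou's lemma and Jensen's inequality now give
$$\Phi(\beta^*)\ge\limsup\mathcal L(f_d)\ge\liminf\mathcal L(f_d)\ge\mathbb E\ell(\bar G)\ge\Phi(\beta)\ge\Phi(\beta^*).$$
All of these are equalities. Thus $\beta=\beta^*$, and strict convexity of $\ell$ gives $\bar G=\beta^*\delta$ almost surely. Hence $G-\beta^*\Delta\to0$ in probability.

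**Step 5 (Singularity).** Let $q$ be the density proportional to $e^{-f_d}$, and let $h=\log(q/p)$. Step 4 gives
$$h(y_1)=h(x)+(\beta^*-1)\delta_1+o_P(1).$$
Let $\chi_d$ be the characteristic function of $h(x)$. By (12) with $c=1$ and $\varphi=1$, the laws of $y_1$ and $x$ are within $o(1)$ in total variation. Since $\delta_1$ is independent of $x$,
$$\chi_d(\tau)\big(1-\mathbb Ee^{i\tau(\beta^*-1)\delta_1}\big)\to0.$$
If $\beta^*\ne1$, then $\chi_d(\tau)\to0$ for every $\tau\ne0$. Averaging over $\tau\sim N(0,1)$ gives $\mathbb Ee^{-h(x)^2/2}\to0$, so $\mathbb P(|h(x)|\le M)\to0$ for every $M$. Also $\mathbb P(h(x)>M)\le e^{-M}$, because $\mathbb Ee^{h(x)}=1$. Therefore
$$\int\min(p,q)=\mathbb E\min(1,e^{h(x)})\le2e^{-M}+o(1).$$
Letting $M\to\infty$ completes the proof. ■

### Proof of Theorem 6

Here $w=1$, and the $\delta_i$ are independent with density $\phi_s(u)\propto e^{-u/2-u^2/(2s)}$. Write $\pi_i=\pi_i(\beta\delta)$ and $T=1+\sum_{j\ge2}e^{\beta\delta_j}$. Put $\nu=n\,\mathbb P(\delta_1>0)\le n/2$. Then $\operatorname{acc}_n(s)=(1-\nu/n)^n$ lies between $e^{-2\nu}$ and $e^{-\nu}$.

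**Step 1 (Part (a)).** Gaussian integration by parts gives
$$\Phi'(\beta)=\mathbb E\sum_i\pi_i\delta_i=s\,\mathbb E\Big[(\beta-\tfrac12)\sum_i\pi_i-\beta\sum_i\pi_i^2\Big].\tag{14}$$
So $\Phi'(1/2)<0$. At $\beta=1$, the derivative is a positive multiple of
$$\mathbb E\int\frac{u\,e^{-u^2/(2s)}}{Te^{-u/2}+e^{u/2}}\,du.\tag{15}$$
Since $T>1$, the denominator is smaller at $u>0$ than at $-u$. Hence $\Phi'(1)>0$.

By (14), $\Phi'(\beta)/s$ is continuous in $s$. As $s\to0$, it tends to $\frac n{n+1}\big(\frac{\beta n}{n+1}-\frac12\big)$. So $\beta_n(s)$ is continuous in $s$ and tends to $(n+1)/(2n)$.

**Step 2 ($s\to\infty$ with $\nu$ bounded).** As $s\to\infty$,
$$\frac{n\phi_s(u)}\nu=\frac{e^{-u/2-u^2/(2s)}}{\int_0^\infty e^{-v/2-v^2/(2s)}dv}\ \longrightarrow\ \tfrac12e^{-u/2},\tag{16}$$
and the left side is at most $e^{-u/2}$ for large $s$.

Fix $\beta>1/2$ and let $a=1/(2\beta)$. The identity $\log(1+S)=\int_0^\infty(1-e^{-\tau S})e^{-\tau}d\tau/\tau$ gives
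$$\Phi(\beta)=\int_0^\infty\big(1-(1-I(\tau))^n\big)e^{-\tau}\frac{d\tau}\tau,\qquad I(\tau)=\mathbb E\big[1-\exp(-\tau e^{\beta\delta_1})\big].$$
By (16),
$$\frac{nI(\tau)}\nu\to\frac12\int\big(1-\exp(-\tau e^{\beta u})\big)e^{-u/2}du=\Gamma(1-a)\tau^a,$$
and $nI(\tau)/\nu$ is at most twice this limit. Since $1-(1-I)^n\le nI$, dominated convergence yields
$$\frac{\Phi(\beta)}\nu\to\Gamma(1-a)\Gamma(a)=\frac\pi{\sin(\pi a)}\quad\text{if }\nu\to0,\qquad\Phi(\beta)\to\Phi_\lambda(\beta)\quad\text{if }\nu\to\lambda\in(0,\infty).$$
The first limit is uniquely minimized at $\beta=1$.

For the second, the Laplace functional of a Poisson process $(u_j)$ with intensity $\frac\lambda2e^{-u/2}du$ shows that $\Phi_\lambda(\beta)=\mathbb E\log(1+\sum_je^{\beta u_j})$. So $\Phi_\lambda$ is strictly convex. It tends to infinity as $\beta\downarrow1/2$, by Fatou's lemma in its defining integral. By the Mecke formula, $\Phi_\lambda'(1)$ is a positive multiple of (15), with the Gaussian factor removed and $T=1+\sum_je^{u_j}$. Hence $\Phi_\lambda'(1)>0$, and the minimizer lies in $(1/2,1)$.

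Convex functions that converge pointwise on an open interval, to a limit with a unique minimizer there, have convergent minimizers. This proves (c), whose hypothesis implies $n\to\infty$ and $\nu\to\lambda$. It also proves that $\beta_n(s)\to1$ when $\nu\to0$, since $\nu\to0$ forces $s\to\infty$.

**Step 3 ($\nu\to\infty$).** Now $n\to\infty$. We show that $\Phi'(\beta)>0$ eventually, for each fixed $\beta>1/2$. By (a), this gives $\beta_n(s)\to1/2$. Passing to subsequences, we may assume that $s$ is bounded or that $s\to\infty$.

If $s$ is bounded, the variables $e^{\beta\delta_i}$ have means bounded away from zero and bounded second moments. So $\sum_i\pi_i\to1$ and $\sum_i\pi_i^2\to0$ in probability. Then (14) gives $\Phi'(\beta)/s\to\beta-1/2>0$.

If $s\to\infty$, let $T_M=\sum_{j\ge2}e^{\beta\delta_j}1\{0<\delta_j<M\}$. By (16),
$$\frac{\mathbb ET_M}\nu\to a_M:=\frac12\int_0^Me^{(\beta-1/2)u}du.$$
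The Chernoff bound gives $\mathbb P(T_M<\mathbb ET_M/2)\le\exp(-e^{-\beta M}\mathbb ET_M/8)$. Since $T\ge1+T_M$, we obtain $\limsup\nu\,\mathbb E[1/T]\le2/a_M$. Letting $M\to\infty$ shows that $\nu\,\mathbb E[1/T]\to0$.

Finally, $\pi_0\le1/T$, $\pi_1\le e^{\beta\delta_1}/T$ and $\delta_i\ge1-(1-\delta_i)^+$. Hence
$$\Phi'(\beta)\ge1-\mathbb E[1/T]\,\Big(1+n\,\mathbb E\big[(1-\delta_1)^+e^{\beta\delta_1}\big]\Big).$$
The factor in parentheses is $O(\nu)$ by the bound following (16). So $\liminf\Phi'(\beta)\ge1$.

**Step 4 (Part (b)).** Every sequence of pairs $(n,s)$ has a subsequence along which $\nu$ tends to $0$, to $\infty$, or to a limit in $(0,\infty)$. In the first two cases, $(\beta_n(s),\operatorname{acc}_n(s))$ tends to $(1,1)$ and $(1/2,0)$, respectively.

In the third case, the accuracy stays away from $0$ and $1$. Along a further subsequence, either $s\to\infty$, or $s$ converges in $[0,\infty)$ and $n$ is constant. By Step 2 or Step 1, $\beta_n(s)$ then converges to a point of $(1/2,1)$. Both equivalences follow. ■

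### Proof of Corollary 7

Write $\delta_i=X_i-X_0$, with independent $X_0\sim N(s/4,s/2)$ and $X_1,\dots,X_n\sim N(-s/4,s/2)$. The first law has density $e^{X_0}$ with respect to the second. Let $\tilde{\mathbb E}$ denote expectation when all $n+1$ variables are independent with the second law. Put
$$S_i=(w-1)e^{X_i}+\sum_{j=0}^ne^{X_j}>0.$$
Changing measure and then symmetrizing in $X_0$ and $X_1$ gives
$$\Phi'(1)=n\,\tilde{\mathbb E}\frac{e^{X_0+X_1}(X_1-X_0)}{S_0}=\frac{n(w-1)}2\,\tilde{\mathbb E}\frac{e^{X_0+X_1}(X_1-X_0)(e^{X_1}-e^{X_0})}{S_0S_1}.$$
The last expectation is positive, so $\Phi'(1)$ has the sign of $w-1$. Strict convexity of $\Phi$ gives the claim. ■
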